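# The Limits of Certainty Equivalence: Adaptive Safety of the Double Integrator Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how much of the adaptive safety problem remains once a control barrier function is known for every possible model. The plants are linear, with piecewise constant regressors, a finite horizon, exact state measurements, and $p$ constant parameters in the unit cube, where $p$ is part of the input. For a double integrator with bounded input, a position constraint and unmatched uncertainty, deciding whether a safe adaptive controller exists is PSPACE-complete at inverse-polynomial tolerance. This holds even when every model comes with an explicit quadratic barrier function. The same question takes polynomial time if the parameters are known, or if they vary arbitrarily. We also locate the point at which the difficulty begins. For driftless linear plants with polyhedral constraints whose optimal barrier family is $L$-Lipschitz in the unidentified parameters, certainty equivalence loses at most $Lp/2$ of safety margin. Already with three states, it is PSPACE-hard to distinguish zero loss from any fixed fraction of this bound. Finally, without complexity assumptions, checking all sets of $2^{o(p)}$ models cannot improve the worst-case bound to leading order.

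## 1 Introduction

A safety filter is only as reliable as the model used to design it. Adaptive safety addresses this by running a parameter estimator alongside a control barrier function. The barrier functions of Taylor and Ames [1] and of Lopez, Slotine and How [2] must be built for a modified plant that involves the barrier being sought. Lopez and Slotine [3] proposed an easier route for unmatched uncertainty: design one barrier function per model, as if that model were correct, and let the estimator choose among them. They closed by asking how such designs scale, how they can be certified, and whether they generalize. Later work has supplied further sufficient conditions, using modular estimators [4], composite adaptation [5], backup policies [6] and banks of candidate models [7].

Sufficient conditions leave the underlying question open. Suppose the known-model problem has been solved for every model. Is what remains easy? Saligrama [8] showed that safety can prevent a controller from collecting the information it needs, but that obstruction is statistical. Computational hardness is known for partially observed decision processes [9], many robust control problems [10], adjustable robust linear programs [11], and multistage robust problems with discrete decisions [12, 13]. Those reductions use systems whose dimension or transition structure is part of the input. For a fixed planar plant, dynamic programming on a grid solves both the known-model problem and the robust problem. One might expect the adaptive problem, which lies between them, to be equally tractable.

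This work shows that it is not, and that certainty equivalence already gives the best worst-case guarantee that can be efficiently certified.

1. Adaptive safety of the input-constrained double integrator is PSPACE-complete, even when an explicit barrier family is supplied (Theorem 2). Unless the polynomial hierarchy collapses, some safe instances have no safe digital controller of polynomial size (Corollary 1).
2. For a class of linear plants with parameter sensitivity $L$, certainty equivalence loses at most $Lp/2$ of margin (Proposition 1). For every fixed $\varepsilon>0$, distinguishing zero loss from loss $(1-\varepsilon)Lp/2$ is PSPACE-hard with three states (Theorem 3).
3. In the same class, every set of $K$ models may admit a lossless adaptive controller while the full family loses at least $\frac L2(p-\log_2(pK)-2)$ (Theorem 4).

The proofs combine Shamir's theorem [14] and Cover's method of sequential prediction [15] with a construction that turns a saturated double integrator into a predictor.

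**Notation:** The Euclidean norm is $\|\cdot\|$ and the nonnegative scalars are $\mathbb R_+$. A *vertex* is a point of $\{0,1\}^p$. The second level of the polynomial hierarchy is $\Sigma_2^{\mathrm P}$. Hardness refers to polynomial-time many-one reductions.

## 2 Problem Formulation

The plants studied here have the form

$$\dot x=Ax+d(t)-\Delta(t)^\top\theta+B(t)u,\qquad x(0)=x_0,\quad u\in\mathbb U,\quad t\in[0,T]. \tag{1}$$

With time appended as a state, this is the parameter-affine form used in [3].

**Assumption 1.** The parameter $\theta$ is constant and lies in $\Theta=[0,1]^p$. The functions $d,\Delta,B$ are known and piecewise constant. The state is measured exactly.

Write $\theta\sim_t\theta'$ if $\Delta(s)^\top(\theta-\theta')=0$ for almost every $s\in[0,t]$. Two models produce the same measurements up to time $t$ exactly when this relation holds.

**Definition 1 (Adaptive Controller).** An *adaptive controller* assigns an integrable input $u_\theta$ to each $\theta\in\Theta$, with $u_\theta=u_{\theta'}$ almost everywhere on $[0,t]$ whenever $\theta\sim_t\theta'$.

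Every well-posed deterministic causal feedback law defines such a controller. The negative results therefore cover direct, indirect, composite and switching designs.

## 3 Background: Barrier Families and Sequential Prediction

**Definition 2 (Unmatched Control Barrier Function [3]).** A family $h_\theta(x,t)$ is an *unmatched control barrier function* (uCBF) if, for some extended class $\mathcal K_\infty$ function $\alpha$ and every $\theta\in\Theta$,

$$\sup_{u\in\mathbb U}\left\{\partial_th_\theta+\nabla_xh_\theta^\top\left[Ax+d-\Delta^\top\theta+Bu\right]\right\}\ge-\alpha(h_\theta)$$

on $\mathcal C_\theta=\{h_\theta\ge0\}$. We require $h_\theta$ to be continuous, and continuously differentiable between the breakpoints of the data.

The source of hardness is a game against nature in the sense of [16].

**Definition 3 (Stochastic Formula).** A *stochastic formula* is a conjunction of clauses in bits $w_1,\dots,w_k$, with at most three literals per clause, together with a nonempty set $I\subseteq\{1,\dots,k\}$ of *coins*. Let $W_k(w)=1$ if $w$ violates some clause, and $W_k(w)=0$ otherwise. Define $W_{i-1}(w_1,\dots,w_{i-1})$ by averaging $W_i$ over $w_i$ if $i\in I$, and by minimizing $W_i$ over $w_i$ if $i\notin I$.

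**Theorem 1 (Shamir [14]).** *For each fixed $\omega\in(0,\frac12]$, it is PSPACE-hard to distinguish $W_0\ge1-\omega$ from $W_0=0$.*

This is a standard restatement of IP = PSPACE; see [17] for related uses. The complement of any PSPACE language has a public-coin interactive proof with perfect completeness and soundness error $\omega$. Take as variables the bits of the transcript in order, followed by the gate values of the verifier's circuit. The coins are the verifier's random bits. The clauses require correct gate values and acceptance. Then $1-W_0$ is the best acceptance probability.

For $\theta\in[0,1]^k$, a literal $\lambda$ takes the value $\theta_i$ or $1-\theta_i$. For each clause $C$ put

$$\mu_C(\theta)=\min_{\lambda\in C}\,(1-\lambda(\theta)),\qquad \mu=\sum_C\mu_C .$$

The function $\mu$ is concave, and at a vertex it counts the violated clauses. A *predictor* chooses a real number $b_i$ for each $i\in I$, as a function of $\theta_1,\dots,\theta_{i-1}$. Its gain after $i$ steps is

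$$G_i=\sum_{j\in I,\ j\le i}\left(\tfrac12-|b_j-\theta_j|\right).$$

The next lemma applies Cover's backward averaging [15] to this game.

**Lemma 1.** *(a) There is a predictor with $b_i\in[0,1]$ such that, for all $\theta\in[0,1]^k$,*

$$G_k+\mu(\theta)\ge W_0,\qquad |b_i-\tfrac12|\le G_{i-1}+1-W_0\quad(i\in I).$$

*(b) If $W_0=0$, then for every predictor there is a vertex $\theta$ with $\mu(\theta)=0$ and $|b_i-\theta_i|\ge\frac12$ for all $i\in I$.*

*Proof.* (a) Extend $W_i$ to the cube by $W_i(\theta)=\mathbb E\,W_i(w)$, where the bits $w_j$ are independent with means $\theta_j$. For $i\notin I$ we have $W_i\ge W_{i-1}$.

For $i\in I$, let $W^0,W^1$ be the values of $W_i$ at $\theta_i=0,1$, so that $W_{i-1}=(W^0+W^1)/2$. Choose $b_i=\frac12+(W^0-W^1)/2$. The concave function $\frac12-|b_i-\theta_i|$ of $\theta_i$ equals the affine function $W_{i-1}-W_i$ at both endpoints, and so dominates it on $[0,1]$.

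Hence $G_i+W_i$ is nondecreasing in $i$ and is at least $W_0$. Jensen's inequality gives $\mu(\theta)\ge\mathbb E\,\mu(w)\ge W_k(\theta)$, which proves the first bound. For the second,

$$|b_i-\tfrac12|=\max(W^0,W^1)-W_{i-1}\le1-W_{i-1}\le G_{i-1}+1-W_0 .$$

(b) Choose the bits in order while keeping $W_i=0$. For $i\notin I$, take a minimizing value. For $i\in I$ both values keep $W_i=0$, so take one farthest from $b_i$. ∎

## 4 Main Results

### 4.1 Overview

We first embed the prediction game in a double integrator and deduce a lower bound on the size of safe controllers. The gap in that embedding is inverse-polynomial. We then use a third state to amplify the gap until it matches the guarantee of certainty equivalence.

### 4.2 The Double Integrator

Consider

$$\dot x_1=x_2+d(t)-\Delta(t)^\top\theta,\qquad\dot x_2=u,\qquad|x_1|\le\bar x,\quad|u|\le\bar u. \tag{2}$$

The constraint has relative degree two and the uncertainty is unmatched. An *instance* lists $x_0,\bar x,\bar u,T$, the breakpoints and values of $d$ and $\Delta$, and a tolerance $\delta>0$, all rational. Its *size* is its bit length plus the magnitudes of these numbers plus $1/\delta$. Hardness therefore cannot come from exponentially fine precision.

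An instance is *$\delta$-safe* if some adaptive controller meets the tightened bounds $\bar x-\delta$ and $\bar u-\delta$ for every $\theta\in\Theta$. It is *$\delta$-unsafe* if no adaptive controller meets the relaxed bounds $\bar x+\delta$ and $\bar u+\delta$ for every $\theta\in\Theta$.

**Theorem 2.** *Under Assumption 1, distinguishing $\delta$-safe from $\delta$-unsafe instances of (2) is PSPACE-complete. It remains PSPACE-hard when the instance is supplied with an input $u^*_\theta$, affine in $\theta$, whose trajectory $x^*_\theta$ from $x_0$ makes*

$$h_\theta(x,t)=\tfrac34\delta^2-(e_1^2+e_1e_2+e_2^2),\qquad e=x-x^*_\theta(t), \tag{3}$$

*a uCBF with $\mathcal C_\theta\subseteq\{|x_1|\le\bar x\}$, certified by the feedback $u=u^*_\theta-e_1-e_2$.*

*Proof.* Membership in PSPACE is Proposition 2 in the Appendix. For hardness, take a stochastic formula from Theorem 1 with $\omega=\frac12$, and let $p=k$.

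**Step 1: the instance.** There are $N\ge2$ rounds: one for each variable in order, then one for each clause, then a last round. Set

$$\eta=\frac1{3000N^4},\qquad\kappa=N\eta,\qquad\delta=36N\kappa^2,\qquad\nu=\frac{\delta}{14N},\qquad\xi=\frac\delta\eta=\frac{0.012}{N},$$

and take $T=6N$, $x_0=(0,\kappa-3)$, $\bar x=10+3\delta$, $\bar u=1+\delta$. Note that $\nu\le\kappa$.

Write $x_1=y+D_\theta$, where $y(0)=0$, $\dot y=x_2$ and $D_\theta(t)=\int_0^t(d-\Delta^\top\theta)$. We specify $d$ and $\Delta$ by giving $D_\theta$, a continuous piecewise linear function whose nodal values are affine in $\theta$.

Round $j$ occupies $[6(j-1),6j]$ and has local time $s\in[0,6]$. With $\sigma_j=(-1)^{j+1}$, define on this round

$$\bar y=\tfrac12\sigma_j\,s(s-6),\qquad z_j(s)=\frac{\sigma_j(y-\bar y)}{\eta},\qquad c_j=z_j(6).$$

The reference $\bar y$ is continuously differentiable on $[0,T]$. It has acceleration $\sigma_j$ in round $j$ and initial velocity $-3$. With $c_0=0$, continuity of $y$ gives $z_j(0)=-c_{j-1}$.

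Attach a list of affine functions of $\theta$ to each round, and let $a_j$ be the minimum of the list.

| Round | List |
|---|---|
| variable $j\in I$ | $\theta_j/2$ |
| variable $j\notin I$ | $0$ |
| clause $C$ | $(1-\lambda(\theta))/2$ for $\lambda\in C$ |
| last | $\frac12\sum_{i\in I}(\frac12-\theta_i)$ |

A *pulse* with heights $H_1,\dots,H_r$ on an interval is the linear interpolation of $0,H_1,\dots,H_r,0$ at equally spaced nodes. The function $D_\theta$ vanishes except for the following pulses.

- In round $j\le k$, a *reveal* on $[2,2+\nu]$ has height $\theta_j$.
- In every round, a *gate* on $[3,3+\nu]$ has heights $\sigma_j(\frac{29}2-\eta a)$, where $a$ runs through the list.
- In round $N$, a *final gate* on $[6-\nu,6]$ has height $-\sigma_N(10+\eta/2)$.

The instance has polynomial size. For any input with $|u|\le2$ we have $|\dot y|\le3+12N\le14N$, so $y$ varies by at most $\delta$ during a pulse. Since $\sigma_j\bar y=-\frac92$ at $s=3$ and $\bar y=0$ at $s=6$,

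$$\Big|\max_{\text{gate }j}\sigma_jx_1-10-\eta\big(z_j(3)-a_j\big)\Big|\le\delta,\qquad\Big|\max_{\text{final gate}}(-\sigma_Nx_1)-10-\eta\big(\tfrac12-c_N\big)\Big|\le\delta. \tag{4}$$

**Step 2: if $W_0=0$, the instance is $\delta$-unsafe.** Suppose a controller achieves $|x_1|\le10+4\delta$ and $|u|\le1+2\delta$ at every vertex. By (4),

$$z_j(3)\le a_j+5\xi,\qquad c_N\ge\tfrac12-5\xi .$$

The input bound gives $\ddot z_j\le2\xi$, so $z_j(s)-\xi s^2$ is concave. Therefore

$$\begin{aligned}z_j(6)&\le2z_j(3)-z_j(0)+18\xi,\\ z_j(6)&\le3z_j(2)-2z_j(0)+24\xi,\\ z_j(6)&\le4z_j(3)-3z_j(2)+12\xi.\end{aligned}$$

The first inequality gives $c_j-c_{j-1}\le2a_j+28\xi$ in every round.

For $j\in I$, put $b_j=3z_j(2)+c_{j-1}$. Up to local time $2$, the function $D_\theta$ involves only $\theta_1,\dots,\theta_{j-1}$. Hence the numbers $b_j$ form a predictor. The other two inequalities give

$$c_j-c_{j-1}\le\min(b_j,\,2\theta_j-b_j)+32\xi=\theta_j-|b_j-\theta_j|+32\xi .$$

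Use this bound in the coin rounds and the previous one in all other rounds. Summing yields

$$c_N\le G_k+\mu(\theta)+32N\xi .$$

At the vertex from Lemma 1(b), $G_k+\mu\le0$. Thus $\frac12\le37N\xi=0.444$, a contradiction.

**Step 3: if $W_0\ge\frac12$, the instance is $\delta$-safe.** Take the predictor of Lemma 1(a). We first build ideal piecewise linear profiles $\hat z_j$ with endpoints $\hat c_j=\hat z_j(6)$, starting from $\hat c_0=0$.

If round $j$ is not a coin round, follow the line through $(0,-\hat c_{j-1})$ and $(3,a_j)$. Then $\hat c_j=\hat c_{j-1}+2a_j$.

In a coin round, start along the line through $(0,-\hat c_{j-1})$ and $(3,b_j/2)$. If $b_j>\theta_j$, lower the slope at $s=2$ by $(b_j-\theta_j)/2$. Then

$$\hat z_j(3)=\tfrac12\min(b_j,\theta_j),\qquad \hat c_j=\hat c_{j-1}+\theta_j-|b_j-\theta_j|.$$

In both cases $\hat z_j(3)\le a_j$, and at the end $\hat c_N=G_k+\mu\ge\frac12$. Since $|\hat c_j|\le j$ for $j<N$ and $|a_N|\le N/4$, all slopes have magnitude at most $N$.

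The ideal position $\hat y=\bar y+\eta\sigma_j\hat z_j$ is produced from $x_0$ by the input $\sigma_j$ plus at most $2N$ impulses, each of strength $|J|\le2\kappa$. Replace the impulses as follows.

- At a junction between rounds, replace the whole input by $J/(2\kappa)$ on the centered interval of length $2\kappa$.
- At time $0$, where $J\le0$ and $\sigma_1=1$, add $J/(2\kappa)$ to the input on $[0,2\kappa]$.
- Inside a coin round, where $\sigma_jJ\le0$, add $J/(2\kappa)$ on the local interval $[2+\kappa,2+3\kappa]$.

The resulting input satisfies $|u|\le1$. It uses each parameter only after its reveal has ended, so it defines an adaptive controller.

Each replacement changes the input by a signed measure of mass zero and total variation at most $6\kappa$, supported in an interval of length at most $3\kappa$. The position kernel $\max(t-s,0)$ is 1-Lipschitz in $s$, so the position changes by at most $18\kappa^2$ at all times. Hence $|y-\hat y|\le36N\kappa^2=\delta$.

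By (4), the maximum on each gate is at most $10+2\delta=\bar x-\delta$. Also $|y|\le5$ throughout. Each gate pulse has one sign, so the opposite wall is not approached, and $|x_1|\le6$ away from the gates. The instance is $\delta$-safe.

**Step 4: the barrier family.** For any formula and known $\theta$, use one straight line in every round. Let it pass through $(3,0)$ in clause rounds and through $(3,a_j)$ in all others. Again $\hat z_j(3)\le a_j$, the slopes are at most $N$, and $\hat c_N=|I|/2\ge\frac12$. The replacements of Step 3 give an input $u^*_\theta$ that is affine in $\theta$ and meets the tightened bounds.

Under the stated feedback, $\dot e_1=e_2$ and $\dot e_2=-e_1-e_2$. The form $V=e_1^2+e_1e_2+e_2^2$ satisfies $\dot V=-V$, so

$$\dot h_\theta=\tfrac34\delta^2-h_\theta\ge-h_\theta .$$

Moreover $V\ge\frac34e_1^2$ and $V\ge\frac34(e_1+e_2)^2$. On $\mathcal C_\theta$ we therefore have $|e_1|\le\delta$ and $|e_1+e_2|\le\delta$, so both constraints in (2) hold. ∎

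The construction is a slalom driven at full acceleration. Each gate acts as a fulcrum: entering a turn slightly wide lets the vehicle leave it with an equal advantage, so $c_j$ is carried from round to round. When the height of a gate is revealed late, the choice of approach line becomes a bet on that height.

Constancy of the parameters is essential, since the clause gates reuse values seen long before. If $\theta$ is known, or may vary arbitrarily in time, the problem is solvable in polynomial time. The same is true for a single integrator. These facts are proved in Proposition 2.

*Remark 1.* The $\delta$-unsafe instances bear on [3, Theorem 2]. Smooth $d$, $\Delta$ and $u^*_\theta$ in time with a narrow causal kernel, and replace $\delta$ by $\delta/2$ in (3). Trajectories move arbitrarily little and no parameter is revealed earlier, so there is still no safe controller. The family is now smooth, and $\dot h_\theta=h_\theta(x_0,0)-h_\theta$ gives the tightened inequality of [3] for every gain admissible there. The invariance asserted in [3] therefore needs a further hypothesis, whichever adaptation law is used. In particular, its proof does not show that the gain-scaling variable stays in its allowed range.

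### 4.3 Size of Safe Controllers

Hardness of a decision problem could leave room for a small controller that is merely difficult to find or verify. Theorem 2 also excludes this.

A *digital controller* consists of rational sampling times, a quantization precision, and Boolean circuits that map the quantized past samples to the next held input. Its size is the length of its description.

**Corollary 1.** *Unless $\mathrm{PSPACE}=\Sigma_2^{\mathrm P}$, there is no polynomial $q$ such that every $\delta$-safe instance of size $S$ equipped with the family (3) has a safe digital controller of size at most $q(S)$.*

*Proof.* Suppose $q$ exists. Given an instance from the reduction, ask whether some digital controller of size at most $q(S)$ satisfies the constraints of (2) at every vertex. For a given controller and vertex, the trajectory is piecewise quadratic and can be checked exactly in polynomial time. The question is therefore in $\Sigma_2^{\mathrm P}$. Its answer is yes when $W_0\ge\frac12$, by assumption, and no when $W_0=0$, by Step 2. ∎

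The corollary covers neural, polynomial and optimization-based filters, provided they have polynomial descriptions, running times and sampling rates. Unlimited offline computation does not help.

### 4.4 The Certainty Equivalence Threshold

We now ask how much margin must be given up to regain tractability. Consider (1) with $A=0$ and data constant on unit intervals:

$$\dot x=d_j-\Delta_j^\top\theta+B_ju,\qquad u\in\mathbb U,\qquad x(t)\in\mathcal X_j\quad\text{for }t\in[j-1,j], \tag{5}$$

where $j=1,\dots,T$ and $\mathbb U,\mathcal X_j$ are rational polyhedra. Fix a linear function $\ell$. The *margin* of a trajectory is $\min_t\ell(x(t))$ if the constraints in (5) hold, and $-\infty$ otherwise. A trajectory is safe if its margin is nonnegative.

Let $h^*_\theta(x,t)$ be the best margin on $[t,T]$ from $x$ when $\theta$ is known. This is the optimal barrier family, in the sense that its 0-superlevel set is the maximal safe set of model $\theta$. It is the value of a linear program, because averaging the input on each interval preserves the constraints and does not lower the margin.

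**Definition 4 (Sensitivity).** The plant has *sensitivity* $L$ if

$$h^*_{\theta'}(x,t)\ge h^*_\theta(x,t)-L\|\theta-\theta'\|$$

for all $x$ and $t$ and all $\theta\sim_t\theta'$.

Only models that have not yet been distinguished are compared. For $\mathcal V\subseteq\Theta$, let $M(\mathcal V)$ be the supremum, over adaptive controllers, of the worst margin over $\theta\in\mathcal V$. Clearly $M(\Theta)\le h^*_\theta(x_0,0)$ for every $\theta$.

The following baseline uses the familiar projection argument for chasing nested sets; see [18, 19] for that problem and its use in control.

**Proposition 1.** *Let (5) have sensitivity $L$, and let $\hat\theta_0$ be the center of $\Theta$. On the $j$th interval, let $\hat\theta_j$ be the projection of $\hat\theta_{j-1}$ onto $\{\vartheta\in\Theta:\vartheta\sim_j\theta\}$, and apply an input that is optimal for model $\hat\theta_j$. This certainty equivalence controller has margin at least*

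$$h^*_{\hat\theta_0}(x_0,0)-Lp/2 .$$

*Proof.* The relations $\sim_t$ and $\sim_j$ coincide for $t\in(j-1,j]$, so this is an adaptive controller. Assume $h^*_{\hat\theta_0}(x_0,0)$ is finite, since otherwise there is nothing to prove.

On interval $j$ the plant agrees with model $\hat\theta_j$. Both the margin on that interval and $h^*_{\hat\theta_j}(x(j),j)$ are therefore at least $h^*_{\hat\theta_j}(x(j-1),j-1)$. Since $\hat\theta_j\sim_{j-1}\hat\theta_{j-1}$, each update lowers the barrier by at most $L\|\hat\theta_j-\hat\theta_{j-1}\|$.

The projection inequality gives

$$\|\hat\theta_j-\hat\theta_{j-1}\|^2\le\|\hat\theta_{j-1}-\theta\|^2-\|\hat\theta_j-\theta\|^2,$$

so the squared steps sum to at most $p/4$. A step is nonzero only if the rank of the accumulated regressors increases, which happens at most $p$ times. By Cauchy–Schwarz, the steps sum to at most $p/2$. ∎

This controller needs one linear program per interval and at most $p$ projections. It never plans for what it will learn. The next theorem shows that no efficient analysis can reliably detect when such planning would do better.

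**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Consider plants (5) with three states, $\mathbb U=\mathbb R_+^2$, sensitivity $1$, and $h^*_\theta(x_0,0)=0$ for every $\theta$. All of them satisfy $-p/2\le M(\Theta)\le0$. It is PSPACE-hard to distinguish*

$$M(\Theta)=0\qquad\text{from}\qquad M(\Theta)\le-(1-\varepsilon)\,p/2 .$$

*Proof.* The first claim follows from Proposition 1. Choose a rational $\omega\in(0,\varepsilon/3]$, take a formula from Theorem 1, and put $p=\lceil k/\omega\rceil$.

**Step 1: the plant.** Think of $x_1$ as an error, $x_2$ as credit and $x_3$ as fuel. Let $x_0=(0,\omega,0)$ and $\ell(x)=x_3$. Each unit interval is one of the following operations. Unlisted coordinates are constant, and only Test imposes a state constraint.

| Operation | Effect |
|---|---|
| Move | $\dot x_1=u_1-u_2$ |
| Shift$(\varphi)$ | $\dot x_1=\varphi(\theta)$, with $\varphi$ affine |
| Settle | $\dot x_1=u_1-u_2,\quad\dot x_2=\frac12-u_1-u_2$ |
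| Burn | $\dot x_1=u_1-u_2,\quad\dot x_3=-u_1-u_2$ |
| Claim | $\dot x_1=\dot x_2=u_1$ |
| Test$(\cdot)$ | $\dot x=0$, and the stated constraint must hold |

The variable rounds come first, in order, followed by the clause rounds and the fuel rounds.

- *Variable $i\in I$:* Move; Test$(|x_1|\le x_2)$; Shift$(\frac12-\theta_i)$; Settle; Test$(x_1=0)$.
- *Variable $i\le k$, $i\notin I$:* Shift$(\theta_i)$.
- *Clause $C$:* Claim; then, for each $\lambda\in C$, Shift$(\lambda)$; Test$(x_1\le1)$; Shift$(-\lambda)$.
- *Fuel round $i=k+1,\dots,p$:* Move; Shift$(\frac12-\theta_i)$; Burn; Test$(|x_1|\le x_2)$.

Every round closes with Move; Test$(x_1=0,\ x_2\ge0)$.

**Step 2: known models and sensitivity.** Suppose a round starts with $x_1=0$ and $x_2\ge0$. Any known model can finish it without fuel. In a coin round, stay at $0$ before the Shift and pay at most $\frac12$ in Settle. In a clause round, claim nothing. In a fuel round, move to $\theta_i-\frac12$ before the Shift. Since $x_3$ cannot increase, $h^*_\theta=x_3$ at all such states. In particular $h^*_\theta(x_0,0)=0$.

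Now let $\theta\sim_t\theta'$, and take an input that is feasible for $\theta$ from $(x,t)$. It suffices to finish the current round under $\theta'$ using at most $\|\theta-\theta'\|$ more fuel.

The two models agree in every coordinate whose first Shift began before $t$. The same input therefore works, unless this round contains the first Shift of some $\theta_i$ and that Shift begins at or after $t$. In that case, copy the input through the Shift. The two states then differ only in $x_1$, by $|\theta_i-\theta_i'|$.

- In a coin round, $|x_1|\le x_2$ held when the Shift began. Settle can therefore return $x_1$ to $0$ at a cost of at most $x_2+\frac12$, leaving $x_2\ge0$.
- In any other variable round, the closing Move removes the difference.
- In a fuel round, Burn removes it at an extra cost of at most $|\theta_i-\theta_i'|$.

The plant has sensitivity $1$.

**Step 3: the case $W_0\ge1-\omega$.** Use the predictor of Lemma 1(a). In coin round $i$, move to $b_i-\frac12$ and later settle at the cost $|b_i-\theta_i|$. The credit entering this round is $\omega+G_{i-1}$, so the lemma guarantees the first Test. The credit stays nonnegative as in Step 2.

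Claim $\mu_C(\theta)$ in each clause round. The credit is then

$$\omega+G_k+\mu\ge\omega+W_0\ge1 .$$

Every fuel round can now be passed without burning, so $M(\Theta)=0$.

**Step 4: the case $W_0=0$.** Consider any controller that satisfies all Tests for all $\theta$; other controllers have worst margin $-\infty$. For $i\in I$, let $b_i$ be the value of $\frac12+x_1$ when the Shift of round $i$ begins. This is a predictor. Choose $\theta_1,\dots,\theta_k$ by Lemma 1(b).

Each Settle then costs at least $\frac12$. Each clause has a literal equal to $1$, so nothing can be claimed. Hence $x_2\le\omega$ throughout the fuel rounds.

In each fuel round, choose $\theta_i\in\{0,1\}$ so that $|x_1|\ge\frac12$ after the Shift. Passing the Test requires at least $\frac12-\omega$ of fuel. Thus

$$M(\Theta)\le-(p-k)\left(\tfrac12-\omega\right). \tag{6}$$

Since $k\le\omega p$, the right side is at most $-(1-3\omega)p/2\le-(1-\varepsilon)p/2$. ∎

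*Remark 2.* Unless P = PSPACE, every sound polynomial-time method of certifying margins is almost as conservative as Proposition 1 on some plant for which adaptation need cost nothing. Allowing an unrestricted search for a short, efficiently checkable certificate changes this only if NP = PSPACE.

## 5 Extension: Adaptive Safety from Finitely Many Models

Certainty equivalence examines one model at a time. A natural refinement is to solve the adaptive problem exactly on sets of $K$ models and hope that the result generalizes. The following theorem needs no complexity assumption. It shows that even success on *every* such set gives little information unless $K$ is exponential in $p$.

**Theorem 4.** *Let $p\ge2$ and $K\ge1$ be integers with $pK\le2^p$. There is a plant in the class of Theorem 3 such that $M(\mathcal V)=0$ for every nonempty $\mathcal V\subset\Theta$ with at most $K$ elements, while*

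$$M(\Theta)\le-\tfrac12\big(p-\log_2(pK)-2\big).$$

*Proof.* Use the construction of Theorem 3 with the given $p$, with $k=\lceil\log_2(pK)\rceil$ and $\omega=1/(2p)$. Let every variable be a coin, and use no clauses. Then $W_0=0$, and (6) gives $M(\Theta)\le-\frac12(p-k-1)$. This implies the stated bound.

Fix $\mathcal V$. We use proportional betting, as in [20]. Suppose coin round $i$ starts with credit $c<\frac12$. Among the models of $\mathcal V$ consistent with the past, let $q(v)$ be the fraction whose $i$th coordinate equals $v$. If no value has $q(v)>\frac12$, take $b_i=\frac12$. Otherwise move $b_i$ from $\frac12$ toward the majority value $v$ by

$$r=\min\left\{|v-\tfrac12|,\ (2q(v)-1)c\right\}.$$

The Test holds because $r\le c$. We claim that the new credit $c'=c+\frac12-|b_i-\theta_i|$ satisfies

$$c'\ge\min\{\tfrac12,\ 2q(\theta_i)c\}.$$

Without a majority, $c'\ge c\ge2q(\theta_i)c$. If there is a majority and $\theta_i\ne v$, then $c'\ge c-r\ge2(1-q(v))c\ge2q(\theta_i)c$. If $\theta_i=v$, then either $b_i=v$ and $c'\ge\frac12$, or $c'\ge c+r=2q(v)c$.

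Once the credit reaches $\frac12$, keep $b_i=\frac12$, which never lowers it. For $\theta\in\mathcal V$, the product of the $k$ fractions $q(\theta_i)$ is at least $1/K$. The credit after the coin rounds is therefore at least $\min\{\frac12,\ \omega2^k/K\}=\frac12$. No fuel is needed, so $M(\mathcal V)=0$. ∎

For $K=2^{o(p)}$ the loss is $(1-o(1))\,p/2$, which Proposition 1 already guarantees from single-model information.

## 6 Concluding Remarks

A barrier function for every model can leave a PSPACE-complete problem unsolved, even for the double integrator. The difficulty lies in exploiting the fact that the parameters are constant. The results also support certainty equivalence as a design principle: for the plants of Section 4.4, its margin is the best that can be efficiently certified in the worst case, unless P = PSPACE.

These are worst-case statements in which $p$ grows and the regressors reveal information in pulses. The gap in Theorem 2 is inverse-polynomial. The large gap in Theorem 3 uses a third state, a time-varying input matrix and time-varying constraints. It would be useful to identify structural conditions on the regressor, weaker than immediate identifiability, under which the exact adaptive safe set can be computed efficiently.

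## 7 Appendix

**Proposition 2.** *(a) The decision problem of Theorem 2 is in PSPACE.*

*(b) It is solvable in polynomial time if $\theta$ is a given rational vector, or if $\theta$ may be any measurable signal with values in $\Theta$.*

*(c) Adaptive safety of $\dot x=u+d(t)-\Delta(t)^\top\theta$ with $|x|\le\bar x$ and $|u|\le\bar u$ can be decided exactly in polynomial time.*

*Proof.* (a) Refine the breakpoints to a partition $t_0<\dots<t_Q$ of mesh at most $\tau$, where $(2\bar uT+T^2+1)\tau\le\delta/2$ and $Q$ is polynomial in the size. Given a controller that meets the tightened bounds, replace its input on each interval by its mean, rounded to a multiple of $\tau$. This preserves Definition 1, keeps $|u|\le\bar u$, and changes the position by at most $(2\bar uT+T^2)\tau\le\delta/2$.

Let $E_j$ stack the regressors $\Delta_1^\top,\dots,\Delta_j^\top$ of the first $j$ intervals. Let $\Lambda\ge1$ bound the induced $\infty$-norm of $E_Q$. Hoffman's bound, with its constant estimated by subdeterminants [21], provides $H\ge1$ of polynomial bit length with the following property. For all $j$ and all $\theta,\theta'\in\Theta$, there is $\bar\theta\in\Theta$ with

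$$E_j\bar\theta=E_j\theta',\qquad\|\bar\theta-\theta\|_\infty\le H\|E_j(\theta-\theta')\|_\infty .$$

Choose a dyadic $\beta$ of polynomial bit length with $T\Lambda(3H\Lambda)^Q\beta\le\delta/2$.

Consider the following game. At stage $j$ an opponent names a point $\theta^j\in\Theta$ on the grid of mesh $\beta$. For $j>1$ it must satisfy $\|E_{j-1}(\theta^j-\theta^{j-1})\|_\infty\le2\Lambda\beta$. The controller then names a multiple of $\tau$ in $[-\bar u,\bar u]$. The controller wins if the trajectory driven by this input and by $\theta^j$ on interval $j$ satisfies $|x_1|\le\bar x$. Plays have polynomial length and can be checked in polynomial time, so the winner can be found in polynomial space.

Suppose the controller wins. In the real plant, select at each stage a parameter consistent with the data, round it to the grid, and pass it to the winning strategy. These moves are legal, and the position error is at most $T\Lambda\beta\le\delta$. The instance is not $\delta$-unsafe.

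Suppose the instance is $\delta$-safe. Given the opponent's moves, put $\bar\theta^1=\theta^1$. Use Hoffman's bound to choose $\bar\theta^j$ near $\theta^j$ with $E_{j-1}\bar\theta^j=E_{j-1}\bar\theta^{j-1}$. The errors $r_j=\|\bar\theta^j-\theta^j\|_\infty$ obey $r_j\le H\Lambda(2\beta+r_{j-1})$, so $r_j\le(3H\Lambda)^j\beta$. At stage $j$, play the discretized safe input for $\bar\theta^j$. Since $\bar\theta^Q\sim_{t_j}\bar\theta^j$, the whole input is the one assigned to $\bar\theta^Q$. Using $\theta^j$ in the dynamics changes the position by at most a further $\delta/2$. Hence the controller wins.

(b) For time-varying parameters, the forcing on each interval is an arbitrary signal in a known range. Let the opponent name its mean from a $\tau$-net of that range, with no consistency condition. Round the state to a grid after each stage, and test $|x_1|\le\bar x$ only at the nodes.

A controller meeting the tightened bounds, applied to piecewise constant forcing and discretized as above, gives a strategy for this game. Conversely, a strategy run with delay $\tau$ on the measured means gives a real controller. The delay, the net and the omitted intermediate times each change $x_1$ by at most $\tau$ times a polynomial in the size. State rounding changes it by at most $Q(1+T)$ times the state mesh. Inverse-polynomial meshes thus keep the total error below $\delta$ in both directions.

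A position of the game is now just a stage and a rounded state. There are polynomially many positions, and backward induction solves the game. A known parameter is the case in which each range is a point.

(c) Assume $|x_0|\le\bar x$, and write $x=y+D_\theta$ with $y=x_0+\int u$. Form a tree whose nodes at level $j$ are the classes of $\sim_{t_j}$, where the $t_j$ are the breakpoints. Give the edges into level $j$ length $\bar u(t_j-t_{j-1})$. Assign the interval $\{x_0\}$ to the root, and the interval $[-\bar x-D_\theta(t_j),\ \bar x-D_\theta(t_j)]$ to each other node.

Piecewise constant inputs suffice. A safe controller therefore exists exactly when some 1-Lipschitz function on the tree takes its values in these intervals $[l_v,r_v]$. This holds if and only if

$$l_v-r_w\le\operatorname{dist}(v,w)\qquad\text{for all nodes }v,w .$$

Necessity is immediate, and for sufficiency take $y(v)=\sup_w\big(l_w-\operatorname{dist}(v,w)\big)$.

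For nodes at levels $a$ and $b$ with a common ancestor at level $j$, maximizing $l_v-r_w$ is a linear program over pairs $\theta\sim_{t_j}\theta'$. It suffices to compare its value with $\bar u(t_a+t_b-2t_j)$ for each of the polynomially many triples $(a,b,j)$. ∎
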